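\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dtr}{\mathrm{D}_{\mathrm{tr}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bZ}{\bs{Z}}
\newcommand{\bY}{\bs{Y}}
\newcommand{\bN}{\bs{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\QFI}{\mathcal{F}}
\newcommand{\Pibar}{\overline{\Pi}}

\title{Density matrix exponentiation is not optimal\\ for estimating robust properties}
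\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density matrix exponentiation turns an algorithm that evolves for time $T$ under an unknown state $\rho\in\C^{d\times d}$ into one that uses $O(T^2)$ copies of $\rho$. We show that if the algorithm outputs one bit and tolerates an $\eps$-perturbation of its input in trace distance, then
\[
O\big(T^2/\log^2 d+d^{1+\gamma}/\eps^2\big)
\]
copies suffice, for any fixed $\gamma\in(0,1]$. The same copies serve for $d^{\gamma/3}$ adaptively chosen runs. No symmetry is assumed, and the factor $\log^2 d$ cannot be improved in general. With unentangled measurements, $O(d(T^2+d)/\log^2 d)$ copies suffice even without tolerance.

The recent improvements on the Keyl--Werner algorithm are thus instances of a general principle. For $\eps\ge d^{-1/25}$, applying our theorem to phase estimation recovers the optimal copy complexity of spectrum estimation. It gives the same upper bound for the quantum Fisher information, whose copy complexity at small constant error we show to be $\Theta(d^2/\log^4 d)$. Our main tool expresses the variance of an estimator by running the algorithm on a Gaussian, non-Hermitian perturbation of $\rho$.
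\end{abstract}

\tableofcontents

\section{Introduction}

In 2014, Lloyd, Mohseni, and Rebentrost showed that an unknown mixed state $\rho\in\C^{d\times d}$ can be used as a Hamiltonian~\cite{LMR14}. Their procedure, \emph{density matrix exponentiation}, spends $O(T^2)$ copies of $\rho$ to apply $e^{-iT\rho}$ with constant error, and this is optimal in the worst case~\cite{KLL17}. It has become the standard way to turn query algorithms into sample algorithms. Read backwards, it turns sample lower bounds into query lower bounds~\cite{WZ25,TWZ25}.

Spectral statistics are a natural test of this method. A typical eigenvalue has size $1/d$, and phase estimation resolves it in time $O(d)$. So a quantity such as the distance from $\rho$ to the maximally mixed state can be estimated to constant error with $O(d^2)$ copies. This is also the cost of the Keyl--Werner algorithm~\cite{KW01} and of full state tomography.

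Pelecanos, Spilecki, Tang, and Wright recently did better~\cite{PSTW26}. They learn the whole spectrum to constant error from $O(d^2(\log\log d/\log d)^2)$ copies. The analogous classical problem admits a saving of only one logarithm~\cite{VV11,HJW18}, and they point out that the larger quantum saving lacks an explanation. Lower bounds~\cite{FOW26,Wan26} and sharper algorithms~\cite{BST26} followed. Spectrum estimation to error $\eps$ is now known to cost $\Theta(n^*(d,\eps))$ copies, where
\begin{equation}\label{eq:nstar}
n^*(d,\eps):=d^2\cdot\min\Big\{\frac{1}{(\eps\log d)^2},\ \frac{1}{(\eps\log d)^4}\Big\}.
\end{equation}
Estimating the trace distance between two states has the same cost~\cite{CGW26}.

Each of these algorithms is built for one unitarily invariant quantity. This leaves a broader question: \emph{is the saving special to these quantities, or can the passage from queries to copies itself be improved?}

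\subsection{Simulation beyond density matrix exponentiation}

We show that it can. We work in the following model.

\begin{definition}[Experiments and algorithms]\label{def:model}
An \emph{experiment with evolution time $T$} acts on $\mathsf W\otimes\C^d$, where the workspace $\mathsf W$ is any separable Hilbert space. It prepares a fixed unit vector, applies
\[
U(\rho)=V_L\,e^{-iW_L\otimes\rho}\cdots V_1\,e^{-iW_1\otimes\rho}\,V_0,
\qquad \sum_{\ell}\norm{W_\ell}_\infty\le T,
\]
and makes a two-outcome measurement. The $V_\ell$ are unitary, the $W_\ell$ are Hermitian, and none of them depends on $\rho$. The experiment may also start with one copy of $\rho$ in its workspace. If it does not, it is \emph{copy-free}.

An \emph{$(m,T)$-algorithm} is a classical randomized algorithm that runs at most $m$ such experiments, choosing each one after seeing the earlier outcomes.
\end{definition}

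The model includes controlled and backward evolution, as well as intermediate measurements, which can be deferred. Density matrix exponentiation simulates an $(m,T)$-algorithm with $O(m^2T^2+m)$ copies. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1]$. Let $d\ge2$ and $0<\eps\le1$, and let $\calA$ be an $(m,T)$-algorithm with $m\le d^{\gamma/3}$. There is an algorithm which, given
\[
O_\gamma\Big(\frac{T^2}{\log^2 d}+\frac{d^{1+\gamma}}{\eps^2}\Big)
\]
copies of any state $\rho\in\C^{d\times d}$, has the following guarantee. For some random state $\bs\rho'$ with $\Dtr(\rho,\bs\rho')\le\eps$, its output is within total variation distance $0.02$ of the output of $\calA$ on $\bs\rho'$.
\end{theorem}

Call a task \emph{robust} if a correct answer for a state near $\rho$ is an acceptable answer for $\rho$. Estimating any function that is Lipschitz in trace distance is an example. For such tasks, Theorem~\ref{thm:main} improves on density matrix exponentiation in two ways once its first term dominates. It saves a factor of $\log^2d$ on a single run, and polynomially many further runs cost nothing.

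The factor $\log^2 d$ is optimal (Proposition~\ref{prop:optimal}). The perturbation is also necessary. The states with diagonal $(\frac12\pm\frac1T,\frac12\mp\frac1T,0,\dots,0)$ can be told apart in evolution time $O(T)$, but doing so from copies requires $\Omega(T^2)$ of them.

For copy-free experiments, the theorem also holds with queries to a block-encoding of $\rho$ in place of evolution time (Proposition~\ref{prop:block}). This sharpens sample-to-query lifting~\cite{WZ25} for tolerant testing. Suppose that distinguishing two sets of states takes $S$ copies, where $S$ exceeds a large constant times $d^{1+\gamma}/\eps^2$. Then distinguishing their $\eps$-neighborhoods takes $\Omega_\gamma(\sqrt S\log d)$ such queries.

With unentangled measurements, no perturbation is needed.

\begin{theorem}[Unentangled measurements]\label{thm:unentangled}
Let $d\ge2$, and let $\calA$ be an $(m,T)$-algorithm with $m\le d^{1/3}$. The output of $\calA$ on any state $\rho\in\C^{d\times d}$ can be sampled to total variation distance $0.01$ by classical processing of $O(d(T^2+d)/\log^2 d)$ nonadaptive single-copy measurements. The measurements do not depend on $\calA$.
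\end{theorem}

For comparison, learning $\rho$ to operator norm error $O(1/T)$ from these measurements, and then simulating $\calA$ on the estimate, uses $O(dT^2)$ copies even when $m=1$~\cite{GKKT20}.

\paragraph{Comparison to related results.}
The algorithms of~\cite{PTTW25,PSTW26,BST26} first use tomography to split off the large eigenvalues and then estimate polynomials of what remains. We keep this outline, and for the first step we rely on the relative error bound of~\cite{PSTW26}. Our estimator is a quantum U-statistic~\cite{GB10,BOW19}. The closest analysis is that of Bakshi, Singh, and Tan~\cite{BST26}. They write the variance of such an estimator in terms of derivatives, and they bound these derivatives for functions of the form $\tr g(\rho)$. Chen, Gao, and Wang~\cite{CGW26} combine tomography, polynomial approximation, and variance bounds for the trace distance. The new ingredient here is a variance bound valid for the acceptance probability of an arbitrary experiment.

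\subsection{A dimension-free guarantee for states with small eigenvalues}

When all eigenvalues of $\rho$ are small, this variance bound applies directly. It requires no robustness and does not depend on $d$.

\begin{theorem}[Estimating acceptance probabilities]\label{thm:tool}
Let $B,\delta\in(0,1]$, and fix a copy-free experiment with evolution time $T$. Under the promise $\norm{\rho}_\infty\le B$, its acceptance probability on $\rho$ can be estimated to within $\delta$, with probability at least $0.99$, from
\[
O\Big(\frac{T^2}{\log^2(2+\delta^2/B)}+\frac{BT^2}{\delta^2}\Big)
\]
copies of $\rho$.
\end{theorem}

At constant accuracy, the saving over $T^2$ is the square of the promised min-entropy $\log(1/B)$. With $O(T^2)$ copies, which is the price of one run of density matrix exponentiation, we obtain accuracy $\sqrt B$.

\subsection{Applications}

\paragraph{Quantum Fisher information.}
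Let $\rho=\sum_i\alpha_i\ket{v_i}\bra{v_i}$ and let $G$ be Hermitian. The quantum Fisher information
\[
\QFI(\rho,G):=2\sum_{i,j:\ \alpha_i+\alpha_j>0}\frac{(\alpha_i-\alpha_j)^2}{\alpha_i+\alpha_j}\,|\bra{v_i}G\ket{v_j}|^2
\]
governs how precisely $\rho$ can sense a rotation generated by $G$~\cite{BC94}. It depends on the eigenvectors of $\rho$. Nevertheless, it can be estimated with too few copies for tomography.

\begin{theorem}[Quantum Fisher information]\label{thm:qfi}
Let $G$ be a known observable with $\norm G_\infty\le1$, and let $d^{-1/25}\le\eps\le1$. Then $\QFI(\rho,G)$ can be estimated to within $\eps$, with probability at least $0.9$, from $O(n^*(d,\eps))$ copies. With unentangled measurements, $O(d\cdot n^*(d,\eps))$ copies suffice. For every sufficiently small constant $\eps$ and worst-case $G$, the copy complexity with unrestricted measurements is $\Theta(d^2/\log^4d)$.
\end{theorem}

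To our knowledge, this is the first $o(d^2)$ bound for this problem on general states.

\paragraph{Spectrum and trace distance.}
We also obtain short proofs of the following bounds.

\begin{theorem}\label{thm:known}
Let $d^{-1/25}\le\eps\le1$. Each of the following can be done with probability at least $0.9$.
\begin{enumerate}
\item The spectrum of $\rho$ can be estimated to total variation distance $\eps$ from $O(n^*(d,\eps))$ copies.
\item The trace distance between two unknown states can be estimated to within $\eps$ from $O(d^2/(\eps\log d)^2)$ copies of each.
\end{enumerate}
With unentangled measurements, $d$ times as many copies suffice in each case.
\end{theorem}

Both versions of the first item are due to~\cite{BST26}, for all $\eps$. The entangled version of the second follows from the stronger result of~\cite{CGW26}. We include them to show how they arise from phase estimation.

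\subsection{Open problems}

\paragraph{Purified access.}
Our theorems do not cover algorithms that query a unitary preparing a purification of $\rho$. There, $Q$ queries can be simulated with $O(Q^2)$ copies~\cite{TWZ25}. Do $O(Q^2/\log Q)$ copies suffice, in every dimension, for algorithms that tolerate a constant perturbation?

\paragraph{Gate complexity.}
We count only copies and make no claim about running time. It would be interesting to obtain the same savings with circuits as simple as those of~\cite{LMR14}.

\section{Technical overview}

\subsection{The classical case}

Suppose we observe $\bN\sim\mathrm{Poisson}(n\alpha)$ and want to estimate $f(\alpha)$. Replacing each power $\alpha^k$ in the Taylor series of $f$ by $\bN(\bN-1)\cdots(\bN-k+1)/n^k$ gives an unbiased estimator. Such estimators underlie optimal entropy estimation~\cite{JVHW15,WY16}. The variance equals
\[
\E\big|f(\alpha+\sqrt{\alpha/n}\,\bs z)-f(\alpha)\big|^2,
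\]
where $\bs z$ is a standard \emph{complex} Gaussian. A function that oscillates at frequency $T$ grows like $e^{T|\mathrm{Im}\,z|}$ off the real line. Since $\bs z$ is unbounded, the variance grows like $\exp(T^2\alpha/n)$. When many coordinates are averaged, one can afford a factor $d^{\Omega(1)}$ in the variance. The exponent is proportional to $1/n$, so this saves one factor of $\log d$.

\subsection{The quantum case}

Given $\mathrm{Poisson}(n)$ copies of $\rho$, the natural unbiased estimator of $f(\rho)$ has variance exactly
\begin{equation}\label{eq:identity}
\E\big|f(\rho+\sqrt{\rho/n}\,\bZ)-f(\rho)\big|^2,
\end{equation}
where $\bZ$ is a matrix of independent standard complex Gaussians. If $f$ is an acceptance probability, its $k$-th Taylor term is $(2T)^k/k!$ times an average of amplitudes. In each amplitude, the noise $\sqrt\rho\bZ$ is applied $k$ times, with arbitrary contractions in between.

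The operator norm of $\sqrt\rho\bZ$ can be huge when $d$ is large. However, we show that its $j$-th application multiplies the mean squared length of the state by at most $1+(j-1)\norm\rho_\infty$. For a pure state these factors multiply to $k!$, as they do for a scalar Gaussian. For a state with small eigenvalues they are nearly $1$, so the noise acts like a \emph{bounded} operator. Taking the final inner product gains a further factor of $k\norm\rho_\infty$. The variance is therefore about
\[
\norm\rho_\infty\sum_{k\ge1}\frac{k\,(4T^2/n)^k}{k!^2}\ \le\ \norm\rho_\infty\cdot e^{O(T/\sqrt n)}.
\]
Now the exponent is proportional to $1/\sqrt n$, and this is the source of the second logarithm.

The calculation amounts to substituting creation operators for the input of a query algorithm. That query algorithms remain bounded under operator substitutions is the theme of~\cite{ABP19}. Related substitutions are used in~\cite{BSW22,Esc23} to study influences of Boolean variables.

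\subsection{General states and many experiments}

For a general state, the relative error bound of~\cite{PSTW26} lets us write $\rho\approx H+c\tau$. Here $H$ and $c$ are known, and $\tau$ is a state with small eigenvalues that we can prepare from $\rho$. This is the only place where we perturb $\rho$. We then estimate the acceptance probability as a function of $\tau$. The variance is polynomially small, so comparing the estimator with a random threshold barely disturbs the copies, and they can be used again.

Repetitions being free, we may use experiments whose signal is as weak as $d^{-1/50}$. Because eigenvalues are nonnegative, such experiments can resolve the smallest eigenvalues $\log d$ times faster than ordinary phase estimation. This accounts for the remaining two logarithms in~\eqref{eq:nstar}. It is a form of the improved accuracy of polynomial approximation near an endpoint, which is exploited in~\cite{HJW18,BST26}.

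\section{Preliminaries}

\subsection{Notation}

Random variables are in boldface, except when we have conditioned on their values. Logarithms are natural. We write $\norm{\cdot}_p$ for the Schatten $p$-norm and $\Dtr(\rho,\sigma)=\frac12\norm{\rho-\sigma}_1$. A \emph{contraction} is an operator of norm at most $1$.

An operator on $(\C^d)^{\otimes k}$ is \emph{symmetric} if it commutes with all permutations of the factors. Every homogeneous polynomial of degree $k$ in the entries of $X\in\C^{d\times d}$ equals $\tr(DX^{\otimes k})$ for a unique symmetric $D$. If the polynomial is real on Hermitian matrices, then $D$ is Hermitian.

\subsection{Polynomials of Gaussian matrices}

Throughout, $\bZ$ is a $d\times d$ matrix of independent standard complex Gaussians, so $\E|\bZ_{ab}|^2=1$. Polynomials in $\bZ$ never involve complex conjugates, and they may take values in a Hilbert space. We use the following standard facts~\cite{Bar61}. Homogeneous polynomials of different degrees are orthogonal in $L^2$. For symmetric $D$,
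\begin{equation}\label{eq:wick}
\E|\tr(D\bZ^{\otimes k})|^2=k!\,\norm D_2^2.
\end{equation}
For each entry $e=(a,b)$, multiplication by $\bZ_e$ is adjoint to the derivative $\partial_e$. By Euler's identity, a homogeneous polynomial $g$ of degree $j$ therefore satisfies
\begin{equation}\label{eq:euler}
\sum_e\E\norm{\partial_eg}^2=j\,\E\norm g^2.
\end{equation}

\begin{lemma}\label{lem:divergence}
Let $\mathcal E$ be a set of entries, and let $g_e$ be a polynomial for each $e\in\mathcal E$. Then
\[
\E\Big\|\sum_{e\in\mathcal E}\bZ_eg_e\Big\|^2\le\sum_{e\in\mathcal E}\E\norm{g_e}^2+\sum_{e,e'\in\mathcal E}\E\norm{\partial_{e'}g_e}^2.
\]
If every $g_e$ is homogeneous of degree $k-1$, this is at most $k\sum_e\E\norm{g_e}^2$.
\end{lemma}

\begin{proof}
Taking adjoints twice gives
\[
\E\langle\bZ_eg_e,\bZ_{e'}g_{e'}\rangle=\delta_{ee'}\E\norm{g_e}^2+\E\langle\partial_{e'}g_e,\partial_eg_{e'}\rangle.
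\]
Sum over $e,e'$ and apply Cauchy--Schwarz. The last claim follows from~\eqref{eq:euler}.
\end{proof}

\subsection{Results from quantum learning theory}

\begin{theorem}[Relative error bound, {\cite[Theorem 1.3]{PSTW26}}]\label{thm:relative}
There are a universal constant $C_0$ and an algorithm that uses $n$ copies of $\rho\in\C^{d\times d}$ to produce a Hermitian matrix $\widehat{\bs\rho}$ with the following property. With probability at least $0.99$, every unit vector $\ket v$ satisfies
\[
|\bra v(\widehat{\bs\rho}-\rho)\ket v|\le C_0\sqrt{\frac dn\Big(\bra v\rho\ket v+\frac dn\Big)}.
\]
\end{theorem}

\begin{lemma}[Quantum union bound, \cite{Gao15}]\label{lem:union}
Suppose that projective measurements $\{P_j,I-P_j\}$, for $j=1,\dots,m$, are made in sequence on a state $\Omega$. The probability that some outcome is $I-P_j$ is at most $4\sum_j\tr((I-P_j)\Omega)$.
\end{lemma}

\begin{theorem}[{\cite[Theorems 5.14 and 5.15]{Wan26}}]\label{thm:wang}
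For sufficiently large $d$ and sufficiently small $\eps$, estimating $\Dtr(\rho,I/d)$ to within $\eps$ with probability $2/3$ requires $\Omega(n^*(d,\eps))$ copies. So does estimating the spectrum to total variation distance $\eps$.
\end{theorem}

\subsection{Phase estimation and band-limited functions}\label{sec:pe}

The Fej\'er density $F_s(x)=2\sin^2(sx/2)/(\pi sx^2)$ has Fourier transform $\max\{0,1-|t|/s\}$. \emph{Phase estimation at bandwidth $s$} prepares the uniform state in $L^2[-s/2,s/2]$, applies $e^{-iW\otimes\rho}$ with $W$ the position operator, and measures the Fourier variable. Its evolution time is $s/2$. It leaves an eigenvector of $\rho$ unchanged and returns its eigenvalue plus noise of density $F_s$.

A bounded continuous function $g$ on $\R^2$ is \emph{$T$-band-limited} if its Fourier transform is supported in $[-T,T]^2$. By the Paley--Wiener--Schwartz theorem, this holds if and only if $g$ extends to an entire function with
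\begin{equation}\label{eq:pw}
|g(x,y)|\le Ce^{T(|\mathrm{Im}\,x|+|\mathrm{Im}\,y|)}
\end{equation}
for some $C$. By the Phragm\'en--Lindel\"of principle, one can then take $C=\sup_{\R^2}|g|$. Such a function is unchanged by convolution in each variable with $2F_{4T}-F_{2T}$, since the Fourier transform of this kernel is $1$ on $[-2T,2T]$.

\section{Unbiased estimation of acceptance probabilities}

In this section, we prove the identity~\eqref{eq:identity}, bound it for every experiment, and deduce Theorem~\ref{thm:tool}.

\subsection{The estimator and its variance}

Call $f:\C^{d\times d}\to\C$ \emph{admissible} if it is entire, is real on Hermitian matrices, and satisfies $|f(X)|\le Ce^{C\norm X_\infty}$ for some $C$. Write $f(X)=\sum_k\tr(A_kX^{\otimes k})$ with each $A_k$ symmetric and Hermitian. Cauchy's estimates give $\norm{A_k}_\infty\le C_1^{k+1}/k!$ for some $C_1$. This makes all the series in this subsection absolutely convergent.

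\begin{definition}[The estimator]\label{def:estimator}
Fix $n>0$. On $N$ registers, define the observable
\[
\widehat f:=\sum_{S\subseteq[N]}\frac{|S|!}{n^{|S|}}\,(A_{|S|})_S,
\]
where $(A)_S$ denotes $A$ acting on the registers in $S$. We measure it on $\bN\sim\mathrm{Poisson}(n)$ copies of a state.
\end{definition}

For states $\rho$ and $\tau$, let $f_k$ be the degree-$k$ part of $Y\mapsto f(\rho+Y)$, and define
\[
\calV_n(f;\rho,\tau):=\sum_{k\ge1}\frac{\E|f_k(\sqrt\tau\bZ)|^2}{n^k}
=\E\big|f(\rho+\sqrt{\tau/n}\,\bZ)-f(\rho)\big|^2.
\]

\begin{proposition}[Exact variance]\label{prop:exact}
On $\mathrm{Poisson}(n)$ copies of $\tau$, the observable $\widehat f$ has mean $f(\tau)$ and variance $\calV_n(f;\tau,\tau)$.
\end{proposition}

\begin{proof}
The expected number of $k$-subsets of $[\bN]$ is $n^k/k!$, which gives the mean.

Let $A_{j,a}$ be the partial trace of $A_{j+a}(I^{\otimes j}\otimes\tau^{\otimes a})$ over the last $a$ registers. The degree-$j$ Taylor term of $f$ at $\tau$ is
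\[
f_j(Y)=\tr(D_jY^{\otimes j}),\qquad D_j:=\sum_{a\ge0}\binom{j+a}{j}A_{j,a}.
\]
Expand $\widehat f^{\,2}$ as a sum over pairs $(S,S')$. Group the pairs by $j=|S\cap S'|$, $a=|S\setminus S'|$, and $b=|S'\setminus S|$. The expected size of a group is $n^{j+a+b}/(j!\,a!\,b!)$. Tracing out the registers outside $S\cap S'$ shows that the second moment is
\begin{equation}\label{eq:second}
\sum_{j,a,b}\frac{n^{j+a+b}}{j!\,a!\,b!}\cdot\frac{(j+a)!\,(j+b)!}{n^{2j+a+b}}\,\tr(\tau^{\otimes j}A_{j,a}A_{j,b})
=\sum_{j\ge0}\frac{j!}{n^j}\,\tr(\tau^{\otimes j}D_j^2).
\end{equation}
The term $j=0$ is $f(\tau)^2$. For $j\ge1$, applying~\eqref{eq:wick} to $D_j\sqrt\tau^{\otimes j}$ gives $j!\,\tr(\tau^{\otimes j}D_j^2)=\E|f_j(\sqrt\tau\bZ)|^2$.
\end{proof}

\subsection{Gaussian noise inside a circuit}

A \emph{word of length $k$} is a map of the form
\[
w(Y)=C_k(I\otimes Y)C_{k-1}\cdots C_1(I\otimes Y)C_0,
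\]
where the $C_j$ are contractions on $\mathsf W\otimes\C^d$. The next lemma is the core of the paper.

\begin{lemma}[Words in Gaussian noise]\label{lem:words}
Let $\tau$ be a state with $\norm\tau_\infty\le B$. Put $\bY=\sqrt\tau\bZ$ and $\pi_k=\prod_{j=0}^{k-1}(1+jB)$. Let $\ket\phi$ and $\ket{\phi'}$ be unit vectors, and let $J:\C^d\to\mathsf W\otimes\C^d$ be an isometry.
\begin{enumerate}
\item If $w$ has length $k\ge0$, then $\E\norm{w(\bY)\ket\phi}^2\le\pi_k$.
\item If $w$ has length $k\ge1$, then $\E|\bra{\phi'}w(\bY)\ket\phi|^2\le kB\pi_{k-1}$.
\item If $w$ has length $k-1\ge0$, then $\E|\tr(\bY J^\dagger w(\bY)J)|^2\le k\pi_{k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The law of $\bZ$ is the same in every orthonormal basis, so we may assume $\tau=\mathrm{diag}(t_1,\dots,t_d)$.

\emph{Item 1}: Let $\Phi=\sum_b\Phi_b\otimes\ket b$ be a homogeneous polynomial of degree $j$ in $\bZ$, with values in $\mathsf W\otimes\C^d$. Apply Lemma~\ref{lem:divergence} to each row of $\bZ$ separately:
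\[
\E\norm{(I\otimes\bY)\Phi}^2=\sum_at_a\E\Big\|\sum_b\bZ_{ab}\Phi_b\Big\|^2
\le\sum_at_a\Big(\E\norm\Phi^2+\sum_c\E\norm{\partial_{ac}\Phi}^2\Big).
\]
For the first term, use $\sum_at_a=1$. For the second, use $t_a\le B$ and then~\eqref{eq:euler}. The result is at most $(1+jB)\E\norm\Phi^2$. Contractions preserve the degree and do not increase the norm, so the claim follows by induction.

\emph{Item 2}: Write $w(\bY)\ket\phi=C_k(I\otimes\bY)\Phi$. Then $\Phi$ has degree $k-1$, and $\E\norm\Phi^2\le\pi_{k-1}$ by Item 1. Write $C_k^\dagger\ket{\phi'}=\sum_a\chi_a\otimes\ket a$. The amplitude equals $\sum_{a,b}\bZ_{ab}g_{ab}$, where $g_{ab}=\sqrt{t_a}\langle\chi_a,\Phi_b\rangle$. Since $\sum_{a,b}|g_{ab}|^2\le B\norm\Phi^2$, Lemma~\ref{lem:divergence} gives the claim.

\emph{Item 3}: The trace equals $\sum_{a,b}\bZ_{ab}g_{ab}$, where now $g_{ab}=\sqrt{t_a}\bra bJ^\dagger w(\bY)J\ket a$. By Item 1,
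\[
\sum_{a,b}\E|g_{ab}|^2\le\sum_at_a\E\norm{w(\bY)J\ket a}^2\le\pi_{k-1}.
\]
Lemma~\ref{lem:divergence} again gives the claim.
\end{proof}

\subsection{The variance bound for experiments}

Consider an experiment whose accepting outcome is described by $0\preceq M\preceq I$. If it is copy-free, let $\ket\phi$ be its initial vector. Otherwise, let $J$ be the isometry that appends the fixed initial vector to the given copy. Its \emph{acceptance function} is, respectively,
\[
p(X)=\bra\phi U(X)^{-1}MU(X)\ket\phi
\qquad\text{or}\qquad
p(X)=\tr\big(XJ^\dagger U(X)^{-1}MU(X)J\big).
\]
This function is admissible, and $p(\rho)$ is the acceptance probability on the state $\rho$.

\begin{proposition}[Variance bound]\label{prop:variance}
Let $p$ be the acceptance function of an experiment with evolution time $T$. Let $\rho$ and $\tau$ be states with $\norm\tau_\infty\le B\le1$. Put $\Lambda=2T$ if the experiment is copy-free, and $\Lambda=2T+B^{-1/2}$ otherwise. Then, with $x=\Lambda^2/n$,
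\begin{equation}\label{eq:variance}
\calV_n(p;\rho,\tau)\le Bx\,\big(e^{3\sqrt x}+e^{6Bx}\big).
\end{equation}
Consequently, there is a universal constant $C$ such that, for $\delta\in(0,1]$, we have $\calV_n(p;\rho,\tau)\le\delta^2$ whenever
\begin{equation}\label{eq:n}
n\ge C\Lambda^2\Big(\frac1{\log^2(2+\delta^2/B)}+\frac B{\delta^2}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Say that an operator-valued polynomial has \emph{weight $s$} if it is $s$ times an average of words. By the Dyson expansion, the degree-$k$ part of $Y\mapsto e^{-iW\otimes(\rho+Y)}$ is
\[
(-i)^k\int e^{-is_kW\otimes\rho}(W\otimes Y)\cdots e^{-is_1W\otimes\rho}(W\otimes Y)\,e^{-is_0W\otimes\rho}\,ds_1\cdots ds_k.
\]
The integral is over $s_0,\dots,s_k\ge0$ with sum $1$, a region of volume $1/k!$. The exponentials are unitary, so this term has weight $\norm W_\infty^k/k!$. Weights add under sums and multiply under products. By the multinomial theorem, the degree-$k$ part $E_k(Y)$ of $U(\rho+Y)^{-1}MU(\rho+Y)$ has weight $(2T)^k/k!$.

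In the copy-free case, $p_k(Y)=\bra\phi E_k(Y)\ket\phi$. The triangle inequality in $L^2$ and Item 2 of Lemma~\ref{lem:words} give
\begin{equation}\label{eq:level}
\big(\E|p_k(\sqrt\tau\bZ)|^2\big)^{1/2}\le\frac{\Lambda^k}{k!}\sqrt{kB\pi_{k-1}}.
\end{equation}
In the other case, $p_k(Y)=\tr(\rho J^\dagger E_k(Y)J)+\tr(YJ^\dagger E_{k-1}(Y)J)$. The first term is an average of amplitudes over the eigenvectors of $\rho$, so Item 2 applies to it. Item 3 applies to the second. Then~\eqref{eq:level} holds again, because
\[
\frac{(2T)^k}{k!}+\frac{(2T)^{k-1}}{(k-1)!}\,B^{-1/2}\le\frac{(2T+B^{-1/2})^k}{k!}.
\]

Now use $\pi_{k-1}\le2^{k-1}(1+(kB)^{k-1})$ and $k^k\le e^{k-1}k!$ to obtain
\[
\calV_n(p;\rho,\tau)\le B\sum_{k\ge1}\frac{k\,x^k\,\pi_{k-1}}{k!^2}
\le Bx\sum_{j\ge0}\frac{(2x)^j}{j!^2}+Bx\sum_{j\ge0}\frac{(2eBx)^j}{j!}.
\]
The two sums are at most $e^{2\sqrt{2x}}$ and $e^{2eBx}$. This proves~\eqref{eq:variance}.

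Finally, put $r=\delta^2/B$ and assume~\eqref{eq:n} with $C\ge36$. Then $x\le\min\{r,\log^2(2+r)\}/C$. It follows that $Bx\le1/36$ and $e^{3\sqrt x}\le\sqrt{2+r}$. Hence
\[
\calV_n(p;\rho,\tau)\le\frac{3B}{C}\min\{r,\log^2(2+r)\}\sqrt{2+r}=O(Br/C).
\]
This is at most $Br=\delta^2$ when $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tool}]
Choose $n$ as in~\eqref{eq:n}, with $\delta/20$ in place of $\delta$, and measure $\widehat p$ on $\bN\sim\mathrm{Poisson}(n)$ copies. By Propositions~\ref{prop:exact} and~\ref{prop:variance} and Chebyshev's inequality, the error exceeds $\delta$ with probability at most $1/400$. We abort if $\bN>200n$, which has probability at most $1/200$ by Markov's inequality.
\end{proof}

\section{Simulating algorithms on arbitrary states}

In this section, we prove Theorems~\ref{thm:main} and~\ref{thm:unentangled}. The simulation for Theorem~\ref{thm:main} is shown in Figure~\ref{fig:alg}.

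\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
Given an algorithm $\calA$ and copies of $\rho$:
\begin{enumerate}
\item Run \textbf{bucketing} (Lemma~\ref{lem:bucket}) with threshold $b=d^{-\gamma}$. This gives a matrix $H$, a number $c$, and a channel $\mathcal N$.
\item Draw $\bN\sim\mathrm{Poisson}(n)$, and apply $\mathcal N$ to each of $\bN$ fresh copies.
\item Run $\calA$. When it requests an experiment with acceptance function $p$, set $f(X)=p(H+cX)$ and draw $\bs\theta\in[0,1]$ uniformly. On the $\bN$ registers, make the two-outcome projective measurement that asks whether $\widehat f\ge\bs\theta$. Report ``accept'' if so, and keep the registers for the next request.
\end{enumerate}
\end{minipage}}
\caption{The simulation. The value of $n$ is set in Section~\ref{sec:proof}.}
\label{fig:alg}
\end{figure}

\subsection{Bucketing}

The next lemma repackages the bucketing and principal component estimates of~\cite{PSTW26}. We give a direct proof because we need the approximation to be exactly a state.

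\begin{lemma}[Bucketing]\label{lem:bucket}
Let $1/d\le b\le1$ and $0<\eps\le1$. From $O(d/(b\eps^2))$ copies of $\rho$, one can compute a Hermitian matrix $H$, a number $c\in(0,1]$, and a channel $\mathcal N$ such that the following hold with probability at least $0.99$.
\begin{enumerate}
\item The state $\tau=\mathcal N(\rho)$ satisfies $\norm\tau_\infty\le4b$.
\item The matrix $\rho'=H+c\tau$ is a state, and $\Dtr(\rho,\rho')\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa=\eps/10$. Apply Theorem~\ref{thm:relative} with $\lceil(d/b)(1+C_0^2/(4\kappa^2))\rceil$ copies, and condition on its success. Let $\Delta=\rho-\widehat\rho$ and $\Sigma=\rho+bI$. By the AM--GM inequality,
\begin{equation}\label{eq:loewner}
-\kappa\Sigma\preceq\Delta\preceq\kappa\Sigma.
\end{equation}
Let $\Pi$ project onto the eigenvectors of $\widehat\rho$ with eigenvalue at least $b$, and let $\Pibar=I-\Pi$. By~\eqref{eq:loewner}, every unit vector in the range of $\Pi$ has $\bra v\rho\ket v\ge b/3$. Hence $\mathrm{rank}(\Pi)\le3/b$. Similarly, $\norm{\Pibar\rho\Pibar}_\infty\le3b$.

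Let $\Pi'$ project onto the range of $\Delta\Pi$, which also has dimension at most $3/b$. By~\eqref{eq:loewner}, $\Delta=\kappa\sqrt\Sigma\,\Gamma\sqrt\Sigma$ for a contraction $\Gamma$. H\"older's inequality gives
\[
\norm{\Delta\Pi}_1=\norm{\Pi'\Delta\Pi}_1\le\kappa\sqrt{\tr(\Pi'\Sigma)\,\tr(\Pi\Sigma)}\le4\kappa.
\]
Put $A=\Pi\widehat\rho\,\Pi\succeq0$. Since $\Pi$ commutes with $\widehat\rho$, we have $\rho-A-\Pibar\rho\Pibar=\Pi\Delta+\Pibar\Delta\Pi$. Therefore
\[
\norm{\rho-A-\Pibar\rho\Pibar}_1\le8\kappa
\qquad\text{and}\qquad
|\tr(\Pi\rho)-\tr A|\le4\kappa.
\]
Now define
\[
\mathcal N(X)=\Pibar X\Pibar+\tr(\Pi X)\frac Id,\qquad
c=\frac1{1+4\kappa},\qquad
H=c\Big(A+(4\kappa-\tr A)\frac Id\Big).
\]
Then $\norm\tau_\infty\le3b+1/d\le4b$. Moreover,
\[
(1+4\kappa)\rho'=A+\Pibar\rho\Pibar+\big(4\kappa+\tr(\Pi\rho)-\tr A\big)\frac Id.
\]
The last coefficient lies in $[0,8\kappa]$, and the right-hand side has trace $1+4\kappa$. So $\rho'$ is a state, and $\norm{\rho'-\rho}_1\le4\kappa+8\kappa+8\kappa=2\eps$.
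\end{proof}

\subsection{Reusing the copies}

\begin{lemma}[Random thresholds]\label{lem:reuse}
Let $\calA$ run at most $m$ experiments on a state $\rho'$, and let $\Omega$ be a state of some other system. Suppose that each experiment, with acceptance function $p$, is assigned an observable $R$ satisfying $\tr(\Omega\,(R-p(\rho'))^2)\le\delta^2$. Answer each request of $\calA$ by measuring whether $R\ge\bs\theta$ for a fresh uniform $\bs\theta\in[0,1]$, always on the same system. Then the output is within total variation distance $4m\delta$ of the output of $\calA$ on $\rho'$.
\end{lemma}

\begin{proof}
Fix the internal randomness of $\calA$. In the \emph{ideal run}, the $j$-th experiment accepts exactly when $p^{(j)}(\rho')\ge\bs\theta_j$, where $p^{(j)}$ is its acceptance function. This run has the correct distribution, and it is determined by the thresholds.

Let $R_j$ be the observable of the $j$-th experiment of the ideal run. Let $P_j$ be the spectral projector of $R_j$ that yields the ideal outcome. By Lemma~\ref{lem:union}, for fixed thresholds the simulation leaves the ideal run with probability at most $4\sum_j\tr((I-P_j)\Omega)$.

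Both $p^{(j)}$ and $R_j$ depend only on the earlier thresholds. Let $\bs y$ be the result of measuring $R_j$ on the undisturbed state $\Omega$. The outcome $I-P_j$ requires $\bs\theta_j$ to lie between $\bs y$ and $p^{(j)}(\rho')$. So the average of $\tr((I-P_j)\Omega)$ over $\bs\theta_j$ is at most $\E|\bs y-p^{(j)}(\rho')|\le\delta$.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step 1 of Figure~\ref{fig:alg} uses $O(d^{1+\gamma}/\eps^2)$ copies. If it fails, define $\bs\rho'=\rho$. Otherwise, condition on its output, and let $\rho'$ and $\tau$ be as in Lemma~\ref{lem:bucket}. Set
\[
B=\min\{1,4d^{-\gamma}\},\qquad \delta=\frac{d^{-\gamma/3}}{1000},\qquad \Lambda=2T+B^{-1/2},
\]
and let $n$ be the right-hand side of~\eqref{eq:n}. Since $\delta^2/B=\Omega(d^{\gamma/3})$ and $B\ge1/d$, we have $n=O_\gamma((T^2+d)/\log^2d)$.

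For any requested experiment, $f(X)=p(H+cX)$ is admissible and $f(\tau)=p(\rho')$. The degree-$k$ Taylor term of $f$ at $\tau$ is $c^k$ times that of $p$ at $\rho'$. By Propositions~\ref{prop:exact} and~\ref{prop:variance}, the observable $\widehat f$ has mean $p(\rho')$ and variance
\[
\calV_n(f;\tau,\tau)\le\calV_n(p;\rho',\tau)\le\delta^2.
\]
Apply Lemma~\ref{lem:reuse} with $\Omega=\bigoplus_N\Pr[\bN=N]\,\tau^{\otimes N}$. It bounds the simulation error by $4m\delta\le0.004$. Aborting when $\bN>200n$ adds at most $0.005$, and the failure of bucketing adds at most $0.01$. The total is $0.019$.
\end{proof}

\subsection{Unentangled measurements}

\begin{proof}[Proof of Theorem~\ref{thm:unentangled}]
Measure each of $\bN\sim\mathrm{Poisson}(4dn)$ copies with the POVM $\{d\ket u\bra u\,du\}$. From the $i$-th outcome, form $\bs R_i=(d+1)\ket{\bs u_i}\bra{\bs u_i}-I$, as in~\cite{GKKT20,HKP20}. Then $\E\bs R_i=\rho$ and $\tr\bs R_i=1$. For traceless Hermitian $A$, the third moment of the Haar measure gives
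\[
\E\,\tr(A\bs R_i)^2=\frac{d+1}{d+2}\big(\tr A^2+2\tr(\rho A^2)\big)\le3\norm A_2^2.
\]
So for every Hermitian $A$, the variance of $\tr(A\bs R_i)$ is at most $3\norm A_2^2$, and its second moment is at most $4\norm A_2^2$. Inequalities between positive semidefinite forms are preserved by tensor powers. Hence every Hermitian $D$ on $j$ registers satisfies
\[
\E\,\tr\big(D(\bs R_1\otimes\cdots\otimes\bs R_j)\big)^2\le4^j\norm D_2^2.
\]

Estimate $p(\rho)$ by the number $\tr(\widehat p\,(\bs R_1\otimes\cdots\otimes\bs R_{\bN}))$, where $\widehat p$ is defined with $4dn$ in place of $n$. This estimator is unbiased. Write the Taylor terms of $p$ at $\rho$ as $p_j(Y)=\tr(D_jY^{\otimes j})$. Grouping pairs of subsets exactly as in~\eqref{eq:second}, its variance is
\[
\sum_{j\ge1}\frac{j!}{(4dn)^j}\,\E\,\tr\big(D_j(\bs R_1\otimes\cdots\otimes\bs R_j)\big)^2
\le\sum_{j\ge1}\frac{j!\,\norm{D_j}_2^2}{(dn)^j}=\calV_n(p;\rho,I/d),
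\]
where the last step is~\eqref{eq:wick}. Apply Proposition~\ref{prop:variance} with $B=1/d$ and $\delta=d^{-1/3}/1000$. The variance is at most $\delta^2$ for some $n=O((T^2+d)/\log^2d)$. Lemma~\ref{lem:reuse}, applied to the classical record, bounds the simulation error by $0.004$. Aborting when $\bN>800dn$ adds at most $0.005$.
\end{proof}

\subsection{Block-encoding queries}

The standard block-encoding of $\rho/2$ is the Hermitian unitary
\[
\mathcal U(\rho)=\begin{pmatrix}\rho/2&\sqrt{I-\rho^2/4}\\ \sqrt{I-\rho^2/4}&-\rho/2\end{pmatrix}.
\]

\begin{proposition}\label{prop:block}
Theorem~\ref{thm:main} holds with $Q$ in place of $T$ if each experiment accesses $\rho$ only through at most $Q$ calls to $\mathcal U(\rho)$, possibly controlled.
\end{proposition}

\begin{proof}
We may assume that $d$ is large in terms of $\gamma$, since otherwise we can afford full tomography. In particular, $B\le1/128$. We may also assume that $Q\ge\sqrt d$.

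Each call has a power series $\sum_\ell u_\ell\otimes X^\ell$ with $\norm{u_\ell}_\infty\le2^{-\ell}$. Expand it around a Hermitian contraction. The constant term is unitary, and the term of degree $j\ge1$ has weight $\sum_\ell\binom\ell j2^{-\ell}=2$. These weights are at most the coefficients of $(1-z)^{-2}$. The acceptance probability $p$ is an amplitude of a product containing at most $2Q$ calls. So around either $H$ or $\rho'$, its degree-$k$ term is an amplitude of weight $\binom{4Q+k-1}{k}$. Here $H=\rho'-c\tau$ is a contraction whenever bucketing succeeds. The weight is at most $(5Q)^k/k!$ for $k\le Q$, and at most $32^k$ for $k>Q$.

The function $f(X)=p(H+cX)$ is not entire, so we replace it by its degree-$Q$ Taylor polynomial $\widetilde f$ at $X=0$, which is admissible. The bias is
\[
|\widetilde f(\tau)-p(\rho')|\le\sum_{k>Q}(32B)^k\le2^{-Q}.
\]
Re-expand the discarded terms around $\tau$. In degree $j\le Q$ they have total weight at most
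\[
\sum_{k>Q}32^k\binom kjB^{k-j}\le64^j\sum_{k>j}(64B)^{k-j}\le\frac{(64Q)^j}{j!}.
\]
So for $1\le j\le Q$, the degree-$j$ term of $\widetilde f$ at $\tau$ has weight $(69Q)^j/j!$, and the higher terms vanish. Thus~\eqref{eq:level}, and with it Proposition~\ref{prop:variance}, holds for $\widetilde f$ with $\Lambda=69Q$. The proof of Theorem~\ref{thm:main} now applies. The bias adds at most $4m2^{-Q}\le0.001$ to the error.
\end{proof}

\section{Applications of the simulation}

Throughout this section, we use Theorem~\ref{thm:main} with $\gamma=0.9$, so we may run $d^{0.3}$ experiments. We assume that $\eps\ge d^{-1/25}$. We also assume that $d$ is large, since tomography handles bounded $d$.

\subsection{Weighted spectral sums}

Let $\varphi:[0,\infty)^2\to\R$ be Lipschitz and symmetric, with $\varphi(0,0)=0$. Call it \emph{normalized} if $|\varphi(x,y)-\varphi(x',y')|\le|x-x'|+|y-y'|$. Fix a Hermitian contraction $G$. For $\rho=\sum_i\alpha_i\ket{v_i}\bra{v_i}$, write $G_{ij}=\bra{v_i}G\ket{v_j}$ and
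\[
S_\varphi(\rho):=\sum_{i,j}\varphi(\alpha_i,\alpha_j)\,|G_{ij}|^2.
\]

\begin{lemma}\label{lem:sums}
Let $T=C\min\{d/\eps,\ d/(\eps^2\log d)\}$ for a large universal constant $C$. There are functions $\widetilde S_\varphi$, depending linearly on $\varphi$, with the following properties whenever $\varphi$ is normalized.
\begin{enumerate}
\item Every state satisfies $|\widetilde S_\varphi(\rho)-S_\varphi(\rho)|\le\eps$.
\item We have $\widetilde S_\varphi=\sum_{\ell=1}^4\lambda_\ell\,(p^{(\ell)}-\frac12)$, where $|\lambda_\ell|\le16d^{1/50}$ and each $p^{(\ell)}$ is the acceptance probability of an experiment with evolution time $4T$.
\end{enumerate}
\end{lemma}

Note that $T^2/\log^2d=C^2\,n^*(d,\eps)$.

\begin{proof}
Let $\psi(x,y)=\varphi(x,y)/(x+y)$, with $\psi(0,0)=0$. If $\varphi$ is normalized, then $|\psi|\le1$ and
\begin{equation}\label{eq:psi}
(x+y)\,|\psi(x,y)-\psi(x',y')|\le2\big(|x-x'|+|y-y'|\big).
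\end{equation}
Indeed, the left-hand side equals $|\varphi(x,y)-\varphi(x',y')+(x'+y'-x-y)\psi(x',y')|$.

We smooth $\psi$ after a change of variables. Put $K=(\log d)/100$ and $a=K/T$, and define
\[
u(x)=\sqrt{x(x+2a)},\qquad \chi(u)=\sqrt{u^2+a^2}-a.
\]
Then $\chi(u(x))=x$ for $x\ge0$. Let $\bs\xi$ and $\bs\xi'$ be independent, with density proportional to $(\sin(t/4)/t)^4$. This density is even, has a finite second moment, and has Fourier transform supported in $[-1,1]$. Define
\begin{gather*}
g(s,t)=\E\,\psi\big(\chi(s+\bs\xi/T),\,\chi(t+\bs\xi'/T)\big),\qquad
\widetilde\psi(x,y)=g(u(x),u(y)),\\
\widetilde S_\varphi(\rho)=\sum_{i,j}(\alpha_i+\alpha_j)\,\widetilde\psi(\alpha_i,\alpha_j)\,|G_{ij}|^2
=2\sum_{i,j}\alpha_i\,\widetilde\psi(\alpha_i,\alpha_j)\,|G_{ij}|^2.
\end{gather*}

\emph{Item 1}: Let $\eta(x)=\E|\chi(u(x)+\bs\xi/T)-x|$. Since $\chi$ is $1$-Lipschitz, $\eta(x)=O(1/T)$. Also $0\le\chi'(u(x))\le\sqrt{2x/a}$ and $0\le\chi''\le1/a$. So Taylor's theorem gives
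\[
\eta(x)=O\Big(\sqrt{\frac{x}{KT}}+\frac1{KT}\Big).
\]
By~\eqref{eq:psi} and $\sum_j|G_{ij}|^2\le1$, the error is at most $4\sum_i\eta(\alpha_i)$. Since $\sum_i\sqrt{\alpha_i}\le\sqrt d$, this is
\[
O\Big(\min\Big\{\frac dT,\ \sqrt{\frac d{KT}}+\frac d{KT}\Big\}\Big),
\]
which is at most $\eps$ when $C$ is large.

\emph{Item 2}: The function $g$ is $T$-band-limited, bounded by $1$, and even in each variable. Evenness implies that $\widetilde\psi$ extends to an entire function, which is real on $\R^2$. For complex $x$, we have $(u(x)-x-a)(u(x)+x+a)=-a^2$. One of these factors has modulus at most $a$, so $|\mathrm{Im}\,u(x)|\le|\mathrm{Im}\,x|+a$. By~\eqref{eq:pw}, $\widetilde\psi$ is $T$-band-limited and is bounded on $\R^2$ by $e^{2K}=d^{1/50}$.

For $s,s'\in\{2T,4T\}$, consider the following experiment. Run phase estimation at bandwidth $s$ on a copy of $\rho$, obtaining $\bs x$. Next, make the measurement with Kraus operators $G$ and $\sqrt{I-G^2}$. On the second outcome, output a fair coin. On the first, run phase estimation at bandwidth $s'$, obtaining $\bs y$, and accept with probability $\frac12(1+e^{-2K}\widetilde\psi(\bs x,\bs y))$. The evolution time is at most $4T$, and the acceptance probability is
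\[
\frac12+\frac{e^{-2K}}2\sum_{i,j}\alpha_i\,|G_{ij}|^2\,\big(\widetilde\psi*(F_s\otimes F_{s'})\big)(\alpha_i,\alpha_j).
\]
By Section~\ref{sec:pe}, combining the four convolutions with coefficients $4,-2,-2,1$ returns $\widetilde\psi$. This gives the claimed representation.
\end{proof}

\subsection{Quantum Fisher information}

\begin{proof}[Proof of Theorem~\ref{thm:qfi}]
\emph{Upper bounds}: The function $\varphi(x,y)=(x-y)^2/(3(x+y))$ is normalized, and $\QFI(\rho,G)=6S_\varphi(\rho)$. By Lemma~\ref{lem:sums}, $O(d^{1/25}/\eps^2)\le d^{0.3}$ experiments estimate it to within $O(\eps)$ with probability $0.95$, on every state. Theorem~\ref{thm:unentangled} gives the unentangled bound.

For the entangled bound, we need the continuity of $\QFI$, which is known~\cite{AKS16}. We include a short proof. Minimizing entry by entry in the eigenbasis of $\rho$ shows that
\[
\tfrac12\sqrt{\QFI(\rho,G)}=\min_{h=h^\dagger}\norm{G\sqrt\rho-\sqrt\rho\,h}_2.
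\]
A minimizer is $h_{ij}=\mu_{ij}G_{ij}$, where $\mu_{ij}=\int_0^\infty2\sqrt{\alpha_i\alpha_j}\,e^{-t(\alpha_i+\alpha_j)}dt$. The matrix $\mu$ is positive semidefinite with diagonal entries at most $1$, so $\norm h_\infty\le1$. We may therefore restrict the minimum to contractions. This gives
\[
\big|\sqrt{\QFI(\rho,G)}-\sqrt{\QFI(\rho',G)}\big|\le4\norm{\sqrt\rho-\sqrt{\rho'}}_2.
\]
By the Powers--St\o rmer inequality and $\QFI\le4$, it follows that $|\QFI(\rho,G)-\QFI(\rho',G)|\le16\norm{\rho-\rho'}_1^{1/2}$.

Now apply Theorem~\ref{thm:main} with perturbation $\eps^2$. Its second term is $d^{1.9}/\eps^4\le d^{1.98}/\eps^2=O(n^*(d,\eps))$. The total error is $O(\eps)$, and we rescale $\eps$ by a constant.

\emph{Lower bound}: For $y>0$, a copy of $\rho$ lets us prepare the $2d$-dimensional state
\[
\omega_y=\frac1{1+y}\Big(\ket0\bra0\otimes\rho+\ket1\bra1\otimes\frac{yI}{d}\Big).
\]
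Let $G$ flip the first qubit, and write $t_i=d\alpha_i$. Then
\[
\QFI(\omega_y,G)=\frac4{1+y}\Big(1-3y+\frac{4y^2}d\sum_i\frac1{t_i+y}\Big),
\qquad
\Dtr(\rho,I/d)=\frac1d\sum_i\max\{1-t_i,0\}.
\]
By partial fractions, the closed linear span of the functions $t\mapsto1/(t+y)$ is an algebra. By Stone--Weierstrass, it is all of $C_0[0,\infty)$. So for any constant $\eps_0>0$, a finite combination of these functions, independent of $d$, is uniformly within $\eps_0/2$ of $\max\{1-t,0\}$.

Hence a constant number of estimates of $\QFI$, each to a small enough constant error and amplified by taking medians, determine $\Dtr(\rho,I/d)$ to within $\eps_0$. Theorem~\ref{thm:wang} gives the bound $\Omega(d^2/\log^4d)$. Odd dimensions follow by padding.
\end{proof}

\subsection{Spectrum estimation and trace distance}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
\emph{Item 1}: Let $g$ be $1$-Lipschitz with $g(0)=0$. For $G=I$ and $\varphi(x,y)=(g(x)+g(y))/2$, we have $S_\varphi(\rho)=\tr g(\rho)$. Write $\widetilde S_g$ for the corresponding function from Lemma~\ref{lem:sums}.

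Take the grid $x_0=0$ and $x_j=(1+\eps)^{j-1}\eps/d$, stopping at the first $x_r\ge1$. Then $r=O(\log(d)/\eps)$. Let $g_j$ be the function that vanishes at $0$ and has slope $1$ on $[x_{j-1},x_j]$ and slope $0$ elsewhere. By Hoeffding's inequality, we can estimate every $\widetilde S_{g_j}(\rho)$ to within $\eps/r$, with overall probability $0.95$, using
\[
O\big(d^{1/25}r^3\log(r)/\eps^2\big)=O(d^{6/25}\log^4d)\le d^{0.3}
\]
experiments.

The piecewise linear interpolant of $g$ is $\overline g=\sum_jc_jg_j$ with $|c_j|\le1$. It is $1$-Lipschitz, and $|g(x)-\overline g(x)|\le\eps(x+1/d)$ on $[0,1]$. By linearity, our estimates determine $\widetilde S_{\overline g}(\rho)$ to within $\eps$. They therefore determine $\tr g(\rho)$ to within $4\eps$, for all $g$ at once.

Output a sorted probability vector $\beta$ such that $\sum_ig(\beta_i)$ is within $4\eps$ of our estimate for every $g$. The true spectrum $\alpha$ is one such vector. By Kantorovich--Rubinstein duality on the line, $\norm{\alpha-\beta}_1\le8\eps$. Finally, the total variation distance between two sorted spectra is at most the trace distance between the states. So Theorems~\ref{thm:main} and~\ref{thm:unentangled} give the result, after rescaling $\eps$.

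\emph{Item 2}: We estimate the sign of the difference of the two states, as in~\cite{WZ24}. For any state $\omega$ on $\C^2\otimes\C^d$, let $\Delta=\omega_{00}-\omega_{11}$ be the difference of its diagonal blocks. The function $\norm\Delta_1$ is $2$-Lipschitz in trace distance. It equals $\Dtr(\rho,\sigma)$ for $\omega=\frac12(\rho\oplus\sigma)$, a state that we can prepare from one copy of $\rho$ or $\sigma$.

Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices on the qubit. Then
\[
\mathsf Z\otimes\Delta=\tfrac12(\omega+\mathsf Z\omega\mathsf Z-\mathsf X\omega\mathsf X-\mathsf Y\omega\mathsf Y).
\]
By the Lie--Trotter formula, phase estimation of $\Delta$ at bandwidth $s$ can be implemented to any desired accuracy with evolution time $s$ under $\omega$.

Take a copy of $\omega$ and measure its qubit, obtaining $\bs b\in\{0,1\}$. Run this phase estimation on the other register, obtaining $\bs x$, and accept if $(-1)^{\bs b}\bs x\ge0$. Let $\bs\zeta$ have density $F_s$, and let $\nu_1,\dots,\nu_d$ be the eigenvalues of $\Delta$. The acceptance probability $p$ satisfies
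\[
\norm\Delta_1-(2p-1)=\sum_i|\nu_i|\cdot\Pr\big[|\bs\zeta|>|\nu_i|\big]\le\frac{4d}{\pi s}.
\]
So $s=O(d/\eps)$ and $O(1/\eps^2)$ repetitions suffice. Theorems~\ref{thm:main} and~\ref{thm:unentangled} complete the proof.
\end{proof}

\subsection{Two logarithms are optimal}

\begin{proposition}\label{prop:optimal}
Let $d$ be large, let $\gamma=0.9$, and let $d^{-1/25}\le\eps\le1/\log d$. There is an $(m,T)$-algorithm with $m\le d^{\gamma/3}$ and $T=\Theta(d/\eps)$ for which every simulation with the guarantee of Theorem~\ref{thm:main} requires $\Omega(T^2/\log^2d)$ copies. In this range, Theorem~\ref{thm:main} is therefore tight up to a constant factor.
\end{proposition}

\begin{proof}
Take the algorithm from the proof of Item 1 of Theorem~\ref{thm:known}. A simulation of it estimates the spectrum of $\rho$ to total variation distance $5\eps$ with probability at least $0.93$. By Theorem~\ref{thm:wang}, this requires
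\[
\Omega\big(d^2/(\eps\log d)^2\big)=\Omega(T^2/\log^2d)
\]
copies. The other term in Theorem~\ref{thm:main}, namely $d^{1.9}/\eps^2$, is of lower order.
\end{proof}

\end{document}
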